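\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Average-Case Complexity of $L_1/L_2$ Minimization: A Conditionally Optimal Approximation Factor for Wide Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L_1/L_2$ ratio is a popular measure of sparsity, but minimizing it globally is NP-hard. We ask how much of this difficulty survives on random instances. The sensing matrix is an $m\times n$ standard Gaussian matrix with $n/m\to\infty$ and $\log n=o(m)$. The data are measurements of a signal that is independent of the matrix, with Gaussian noise of any level. The signal need not be sparse.

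We determine the smallest attainable ratio up to an error $o(\sqrt{m/\log(n/m)})$. We then give, for each $\varepsilon>0$, a polynomial-time algorithm that with high probability comes within a factor $(2+4\sqrt2)/7+\varepsilon\approx1.094+\varepsilon$ of the global optimum. This holds for the constrained and unconstrained models, with or without nonnegativity. Finally, we show that any smaller constant would give an efficient test for sparse linear regression below its conjectured computational threshold. Under that conjecture, $(2+4\sqrt2)/7$ is the exact approximation threshold for this class of instances.
\end{abstract}

\begin{IEEEkeywords}
Global optimization, sparse signal recovery, average-case complexity, approximation algorithms, Gaussian measurements
\end{IEEEkeywords}

\section{Introduction}

In compressive sensing one observes $b\in\R^m$ through a matrix $A\in\R^{m\times n}$ with $m\ll n$ and looks for a sparse explanation:
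\[
\min_{x\in\X}\|x\|_0\quad\text{subject to}\quad Ax=b,
\]
where $\X$ is $\R^n$ or $\R^n_+$. This problem is NP-hard \cite{Nat}, and its usual convex surrogate is the $L_1$ norm. The ratio
\[
Q(x):=\|x\|_1/\|x\|_2,\qquad x\ne0,
\]
is a nonconvex alternative. Like $\|x\|_0$, it is unchanged by scaling, and it performs well in experiments \cite{YEX,RWDL,WYRL}.

\subsection{Motivation and related works}

The convergence theory of algorithms for $L_1/L_2$ minimization mostly concerns stationary points \cite{WYRL,Tao,ZYP}. Tao, Zhang and Zhao \cite{TZZ} account for this by the strong NP-hardness of the global problem. Approximation is also hard in the worst case. Bhattiprolu \cite{Bha} showed that the minimum of $Q$ over a subspace cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial-time algorithms.

These results use specially constructed matrices, whereas sensing matrices are often random. For random matrices, Xu et al. \cite{XNTW} proved that a sufficiently sparse signal is the global minimizer. Their condition also makes $L_1$ minimization succeed. It leaves open what can be computed when the signal is less sparse or the noise is large.

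Two other lines of work are close to ours. For Gaussian $A$, the minimum of $Q$ over $\ker A$ is classically known to have order $\sqrt{m/\log(n/m)}$ \cite{Kas,GG}. In sparse linear regression with $k$ equal coefficients among $N$, efficient recovery is believed to need about $2k\log(N/k)$ samples \cite{GZ}. Bandeira et al. \cite{BEH} proved sharp lower bounds for the associated testing problem against low-degree polynomials.

\subsection{This paper}

We study the constrained model
\begin{equation}\label{con}
\mathrm{OPT}_c:=\inf\{Q(x):x\in\X,\ Ax=b\}
\end{equation}
and, for $\gamma>0$, the unconstrained model
\begin{equation}\label{uncon}
\mathrm{OPT}_u:=\inf_{x\in\X\setminus\{0\}}\ \gamma Q(x)+\tfrac12\|Ax-b\|_2^2 .
\end{equation}

\begin{Def}\label{inst}
A \emph{Gaussian instance} is a pair $(A,b)$ with $b=Ax_0+\sigma\xi$. The entries of $A$ and $\xi$ are independent standard Gaussians, and $x_0\in\X$ and $\sigma\ge0$ are deterministic and not both zero. We consider arbitrary sequences of such instances with
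\begin{equation}\label{regime}
n/m\to\infty,\qquad \log n=o(m).
\end{equation}
An algorithm \emph{achieves the factor $c$} if, along every such sequence and with probability tending to one, it returns a feasible point whose objective value is at most $c$ times the infimum. It is not given $x_0$ or $\sigma$.
\end{Def}

Since the sequence is arbitrary, such a guarantee is uniform in $(x_0,\sigma)$. It therefore covers random signals independent of $(A,\xi)$. We address two questions:
\begin{itemize}
\item \emph{Can an efficient algorithm come provably close to the global optimum on Gaussian instances?}
\item \emph{If so, what is the best factor?}
\end{itemize}
Both answers involve the number
\[
c_*:=\frac{1}{\sqrt2-1/2}=\frac{2+4\sqrt2}{7}=1.0938\ldots
\]

\subsection{Our contributions}

The following results hold in the setting of Definition \ref{inst}, for both choices of $\X$.
\begin{itemize}
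\item We give a deterministic formula for the smallest ratio attainable at each level of residual, accurate to $o(\sqrt{m/\log(n/m)})$ (Theorem \ref{value}).
\item For every $\varepsilon>0$, we give a polynomial-time algorithm that achieves the factor $c_*+\varepsilon$ for (\ref{con}), and for (\ref{uncon}) with any $\gamma$ (Theorem \ref{alg}). This result is unconditional.
\item Assuming the conjectured threshold for sparse linear regression (Conjecture \ref{slr}), we prove that no polynomial-time algorithm achieves the factor $c_*-\varepsilon$ for (\ref{con}), or for (\ref{uncon}) with $\gamma=1$ (Theorem \ref{hard}). In the hard instances, $n$ is polynomially larger than $m$.
\end{itemize}
The algorithm is assembled from known parts: stagewise orthogonal matching pursuit \cite{DTDS}, the correlation estimator of \cite{PV}, and $L_1$ minimization under a linear normalization \cite{SWW,DH}. What is new is the global guarantee and the matching reduction.

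\subsection{Organization}

Section \ref{prelim} collects notation and tools. Section \ref{bounds} bounds the optimal ratio from both sides. Section \ref{approx} presents and analyzes the algorithm, and Section \ref{hardness} gives the reduction. Section \ref{concl} concludes.

\section{Preliminary}\label{prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The columns of $A$ are $a_i$, and the coordinate vectors are $e_i$. The vector $x_U$ agrees with $x$ on $U$ and vanishes elsewhere, and $\mathbf 1_U$ is the indicator vector of $U$. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{x\in T}\ip gx$, with $g$ standard Gaussian.

The abbreviation w.h.p. means ``with probability tending to one'', and random $o(\cdot)$ terms are meant in probability. We use real arithmetic, treat linear and second-order cone programs as solvable in polynomial time, and ignore rounding.

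Put
\[
\tau:=\sqrt{2\log(n/m)},\qquad \kappa:=\sqrt m/\tau .
\]
By (\ref{regime}), both tend to infinity. Rescaling $b$ and $\gamma$, we assume that $\|x_0\|^2+\sigma^2=1$, and we write $u=x_0$. We regard $\R^n$ as a subspace of $\R^{n+1}$ and set $\bar A=[A,\ \xi]$ and $\bar u=(u,\sigma)$. Thus $\|\bar u\|=1$, $b=\bar A\bar u$ and $\|b\|=(1+o(1))\sqrt m$. Let
\[
S:=\{i\in[n]:|u_i|>1/(\kappa\sqrt\tau)\},\qquad S^c:=[n]\setminus S .
\]
Then $|S|\le\kappa^2\tau=o(m)$, and
\begin{equation}\label{offS}
|\ip{x_{S^c}}{u}|\le\tau^{-1/2}\quad\text{whenever }\|x\|_1\le\kappa .
\end{equation}

For $\omega\in[0,\pi/2]$, define the convex cone
\[
C_\omega:=\{x\in\X:\ip{Ax}{b}\ge\|Ax\|\,\|b\|\cos\omega\}.
\]
For a unit vector $v$, let
\begin{equation}\label{prog}
\alpha(\omega):=\min_{x\in C_\omega\setminus\{0\}}Q(x),\qquad
L(v,\omega):=\min\{\|x\|_1:x\in C_\omega,\ \ip vx=1\},
\end{equation}
with $\min\emptyset=\infty$. The second problem is a second-order cone program, and a linear program when $\omega=0$. Its solution $x$ has $\|x\|\ge1$, so $\alpha(\omega)\le Q(x)\le L(v,\omega)$.

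\subsection{Preparatory lemmas}

We first reduce both models to the function $\alpha$.

\begin{lemma}\label{cone}
Suppose that $\hat x\in\X$ satisfies $A\hat x=b\neq0$.

(i) From $\hat x$, a nonzero $x\in C_\omega$ and $M>1$, one can compute a nonzero $x'\in\X$ with $Q(x')\le\frac{M+1}{M-1}Q(x)$ and $\|Ax'-b\|\le\|b\|\sin\omega$.

(ii) $\mathrm{OPT}_c=\alpha(0)$ and $\mathrm{OPT}_u=\inf_\omega\{\gamma\alpha(\omega)+\frac12\|b\|^2\sin^2\omega\}$.
\end{lemma}

\begin{proof}
(i) The vector $y=\hat x+M\|\hat x\|_1x/\|x\|$ lies in $C_\omega$. It satisfies $\ip{Ay}b>0$ and $Q(y)\le(MQ(x)+1)/(M-1)$. Take $x'=\ip{Ay}{b}\,y/\|Ay\|^2$.

(ii) Letting $M\to\infty$ gives both upper bounds. Conversely, feasible points of (\ref{con}) lie in $C_0$. Now let $x\in\X$ be nonzero. If $\ip{Ax}b>0$ and $\omega$ is the angle between $Ax$ and $b$, then $x\in C_\omega$ and $\|Ax-b\|\ge\|b\|\sin\omega$. Otherwise $\|Ax-b\|\ge\|b\|$ and $Q(x)\ge1=\alpha(\pi/2)$. The last equality holds because $\ip{A\hat x}b>0$ forces some $\pm e_i$ to lie in $C_{\pi/2}$.
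\end{proof}

The next lemma is standard. It combines the comparison inequalities of Gordon and Chevet \cite{Gor} with Gaussian concentration.

\begin{lemma}\label{gordon}
Let $G$ be a $p\times q$ standard Gaussian matrix, and let $T\subset\R^q$ and $Y\subset\R^p$ be nonempty sets of unit vectors. For $s>0$, each of the following holds with probability at least $1-e^{-s^2/2}$:
\[
\inf_{x\in T}\sup_{y\in Y}\ip y{Gx}\ge w(Y)-w(T)-s,\qquad
\sup_{x\in T}\|Gx\|\le\sqrt p+w(T)+s .
\]
The unit sphere of $\R^p$ has width between $\sqrt{p-1}$ and $\sqrt p$.
\end{lemma}

The following width estimate adapts the usual clipping argument \cite{CRPW}.

\begin{lemma}\label{width}
Fix $a\in(0,1]$. Let $T_a$ be the set of unit vectors $h=x-c\bar u$ with $x\in\R^n$, $c\in\R$ and $\|x_{S^c}\|_1\le a\kappa$. Then $w(T_a)\le(a+o(1))\sqrt m$. Moreover, w.h.p.,
\begin{equation}\label{rip}
\big|\,\|Ax\|/\sqrt m-\|x\|\,\big|\le2a\|x\|\quad\text{for all $x\in\R^n$ with }\|x\|_1\le a\kappa\|x\| .
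\end{equation}
\end{lemma}

\begin{proof}
Let $g\in\R^{n+1}$ be standard Gaussian. Define $g'$ by clipping $g_i$ to $[-\tau,\tau]$ for $i\in S^c$ and setting all other entries to zero. For $h\in T_a$,
\[
\ip gh\le\|g-g'\|+\tau a\kappa+|c|\,|\ip{g'}{u_{S^c}}| .
\]
We have $|c|\,\|u_{S^c}\|\le\|x_{S^c}\|+1\le\kappa+1$ and $\mathbb E|\ip{g'}{u_{S^c}}|\le\|u_{S^c}\|$. So the last term contributes at most $\kappa+1=o(\sqrt m)$ to the width. Also $\mathbb E(|g_1|-\tau)_+^2\le2\tau^{-3}e^{-\tau^2/2}$, whence
\[
\mathbb E\|g-g'\|^2\le|S|+1+2m/\tau^3=o(m).
\]
Since $\tau\kappa=\sqrt m$, the width bound follows. Lemma \ref{gordon} with $s=a\sqrt m/2$ then gives (\ref{rip}).
\end{proof}

We also need the quotient property of Gaussian matrices \cite{Glu,Woj}, with its sharp constant.

\begin{lemma}\label{lift}
W.h.p., every $r\in\R^m$ can be written as $r=Az$ with $z\in\R^n_+$ and, uniformly in $r$,
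\[
\|z\|_1\le(1+o(1))\,\kappa\|r\|/\sqrt m,\qquad \|z\|\le o(1)\,\|r\|/\sqrt m .
\]
In particular, (\ref{con}) is feasible w.h.p.
\end{lemma}

\begin{proof}
Let $j=\lceil m/\tau\rceil$ and $Y=\{\mathbf 1_J/\sqrt j:J\subset[n],\ |J|=j\}$. Fix $\delta\in(0,1)$. The number of entries of a standard Gaussian vector in $\R^n$ that exceed $(1-\delta)\tau$ is binomial, and its mean divided by $m$ tends to infinity. So this number exceeds $j$ w.h.p. By concentration, $w(Y)\ge(1-o(1))\tau\sqrt j$.

Apply Lemma \ref{gordon} to $A^\top$, with $T$ the unit sphere of $\R^m$ and $s=\sqrt m$. Since $\sqrt m=o(\tau\sqrt j)$, the convex hull of $AY$ w.h.p. contains the centered ball of radius $D=(1-o(1))\tau\sqrt j$. Hence $r=Az$ for some $z\in(\|r\|/D)\,\mathrm{conv}(Y)$. This vector satisfies $\|z\|_1=\|r\|\sqrt j/D$ and $\|z\|\le\|r\|/D$.
\end{proof}

\begin{Def}
A random set $U\subset[n]$, which may depend on $\bar A$, is \emph{admissible} if $|U\setminus S|=o(\kappa^2)$. For any $U\subset[n]$, let $F_U$ be the span of $\bar u$ and the vectors $e_i$, $i\in S\cup U$.
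\end{Def}

For fixed $\delta>0$ and $j=\lceil\delta\kappa^2\rceil$, the number of vectors in $\{0,\pm1\}^n$ with at most $j$ nonzero entries is at most
\begin{equation}\label{count}
(2en/j)^j=\exp\big((\delta+o(1))m/2\big).
\end{equation}

\begin{lemma}\label{iso}
If $U$ is admissible, then $\ip{\bar Af}{\bar Ah}/m=\ip fh+o(1)\|f\|\|h\|$ uniformly over $f,h\in F_U$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. For each deterministic $J$ with $|J|\le\delta\kappa^2$, we have $\dim F_J=o(m)$. Apply Lemma \ref{gordon} to the unit sphere of $F_J$ with $s=2\sqrt{\delta m}$, and take a union bound using (\ref{count}). W.h.p., on all these subspaces, the singular values of $\bar A/\sqrt m$ are within $3\sqrt\delta$ of $1$. W.h.p. $F_U$ is one of these subspaces, and $\delta$ is arbitrary.
\end{proof}

\section{Bound theory for the optimal ratio}\label{bounds}

For $\|v\|\le1$, define
\[
\varphi(v):=\arccos|\ip vu|,\qquad
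\Psi_\omega(v):=\frac{\|v\|_1}{\kappa}+\sin\big((\varphi(v)-\omega)_+\big),
\]
and let
\[
\Lambda_\omega:=\min\{\Psi_\omega(v):v\in\X,\ \|v\|\le1\}.
\]
These quantities do not depend on $A$. The second term of $\Psi_\omega$ will be the $L_1$ cost, in units of $\kappa$, of moving $v$ into $C_\omega$. Note that $\Lambda_\omega\le\Psi_\omega(0)\le1$. We repeatedly use the elementary bound
\begin{equation}\label{holder}
|\arccos s-\arccos t|\le2\sqrt{|s-t|},\qquad s,t\in[0,1].
\end{equation}

\subsection{Upper and lower bounds}

For nonempty $U\subset[n]$ and $\rho\ge1$, let
\[
v(U,\rho)\in\arg\max\{\ip v{A^\top b}:v\in\X,\ v=v_U,\ \|v\|=1,\ \|v\|_1\le\rho\}.
\]
This vector is easy to compute. Almost surely the entries of $A^\top b$ have distinct absolute values. One soft-thresholds $(A^\top b)_U$ at the smallest level that gives $Q\le\rho$, and normalizes. If $\X=\R^n_+$, one uses the positive part instead, or the best $e_i$ when that part vanishes.

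\begin{lemma}\label{upper}
Let $U$ be nonempty and admissible. Uniformly over $\omega$, over $\rho\in[1,2\kappa]$, and over $y\in\X$ with $y=y_U$, $\|y\|\le1$ and $\|y\|_1\le\rho$,
\[
L(v(U,\rho),\omega)\le\rho+\kappa\sin\big((\varphi(y)-\omega)_+\big)+o(\kappa).
\]
\end{lemma}

\begin{proof}
We may assume $\ip yu\ge0$. This is automatic for $\X=\R^n_+$, and otherwise we replace $y$ by $-y$.

Let $B$ be the convex set of all $y$ allowed in the statement. Since $\rho\ge1$, each extreme point of $B$ is a unit vector or $0$. If $0$ maximizes $\ip\cdot u$ over $B$, then $u_U=0$, because $u\in\X$. So in all cases the maximum is attained at a unit vector.

Put $v=v(U,\rho)$. By Lemma \ref{iso}, $\ip{\cdot}{A^\top b}/m$ and $\ip\cdot u$ differ by $o(1)$ on $B$, so $\ip vu\ge\ip yu-o(1)$. The same lemma shows that $\|Av\|=(1+o(1))\sqrt m$ and that the angle between $Av$ and $b$ is at most $\varphi(y)+o(1)$. Hence there is $r$ with
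\[
\|r\|\le\sqrt m\,\big[\sin\big((\varphi(y)-\omega)_+\big)+o(1)\big]
\]
such that $Av+r$ lies in the circular cone of half-angle $\omega$ about $b$. Write $r=Az$ as in Lemma \ref{lift}. Then $v+z\in C_\omega$ and $\ip v{v+z}=1+o(1)$. Rescaling $v+z$ proves the claim.
\end{proof}

\begin{lemma}\label{lower}
Uniformly over $\omega$ and unit vectors $x\in C_\omega$,
\[
\|x_{S^c}\|_1\ge\kappa\sin\big((\varphi(x)-\omega)_+\big)-o(\kappa).
\]
\end{lemma}

\begin{proof}
Let $g\in\R^m$ be an independent standard Gaussian vector, and put $G=\bar A+(g-b)\bar u^\top$. Then $G$ is a standard Gaussian matrix independent of $b$, and $Gh=\bar Ah$ for $h\perp\bar u$. Let
\[
Y_\omega=\{y\in\R^m:\|y\|=1,\ \ip yb=-\|b\|\sin\omega\}.
\]
This set has width at least $\sqrt{m-2}\,\cos\omega$. Its members make an angle $\pi/2+\omega$ with $b$, so $\ip y{Ax}\le0$ for $y\in Y_\omega$ and $x\in C_\omega$.

Fix $\delta>0$. Take finite grids of mesh at most $\delta$ in $(0,1]$ and in $[0,\pi/2]$, containing the right endpoints. Condition on $b$. By Lemmas \ref{gordon} and \ref{width}, w.h.p. all grid points $a',\omega'$ satisfy
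\[
\inf_{h\in T_{a'}}\sup_{y\in Y_{\omega'}}\ip y{Gh}\ge(\cos\omega'-a'-\delta)\sqrt m .
\]

Now let $x\in C_\omega$ be a unit vector. We may assume $\varphi:=\varphi(x)>\omega$. Put $a=\|x_{S^c}\|_1/(\kappa\sin\varphi)$. If $a\ge1$, there is nothing to prove. Otherwise, round $a$ and $\omega$ up to grid points $a'$ and $\omega'$. With $c=\ip xu$, the vector $h=(x-c\bar u)/\sin\varphi$ lies in $T_{a'}$ and is orthogonal to $\bar u$. Thus $Ax=cb+\sin\varphi\,Gh$, and
\[
0\ge\sup_{y\in Y_{\omega'}}\ip y{Ax}\ge-\|b\|\cos\varphi\sin\omega'+\sqrt m\,\sin\varphi\,(\cos\omega'-a-2\delta).
\]
This gives $a\sin\varphi\ge\sin(\varphi-\omega)-3\delta-o(1)$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{A formula for the optimal ratio}

\begin{theorem}\label{value}
For Gaussian instances satisfying (\ref{regime}),
\[
\sup_{\omega\in[0,\pi/2]}\big|\alpha(\omega)/\kappa-\Lambda_\omega\big|\to0\quad\text{in probability}.
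\]
In particular,
\[
\mathrm{OPT}_c=\min_{v\in\X,\ \|v\|\le1}\Big\{\|v\|_1+\kappa\sqrt{1-\ip vu^2}\Big\}+o(\kappa).
\]
\end{theorem}

\begin{proof}
Let $y$ attain $\Lambda_\omega$, so that $\|y\|_1\le\kappa$. By (\ref{offS}) and (\ref{holder}), $\varphi(y_S)=\varphi(y)+o(1)$. Apply Lemma \ref{upper} to $y_S$, with $U=S\cup\{1\}$ and $\rho=\max(1,\|y\|_1)$. This gives $\alpha(\omega)\le\kappa\Lambda_\omega+o(\kappa)$.

Conversely, let $x\in C_\omega$ be a unit vector. If $\|x\|_1\ge\kappa$, then $\|x\|_1\ge\kappa\Lambda_\omega$. Otherwise $\varphi(x_S)=\varphi(x)+o(1)$, and Lemma \ref{lower} yields
\[
\|x\|_1=\|x_S\|_1+\|x_{S^c}\|_1\ge\kappa\Psi_\omega(x_S)-o(\kappa)\ge\kappa\Lambda_\omega-o(\kappa).
\]
The formula for $\mathrm{OPT}_c$ follows from Lemma \ref{cone}.
\end{proof}

\begin{example}\label{flat}
Suppose that $u$ has $k$ nonzero entries of equal magnitude. For $\|v\|\le1$, put $s=\min(1,\|v\|_1/\sqrt k)$. Then $|\ip vu|\le s\sqrt{1-\sigma^2}$, so
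\[
\Psi_0(v)\ge s\sqrt k/\kappa+\sqrt{1-s^2(1-\sigma^2)},
\]
with equality for $v=su/\|u\|$. The right side is concave in $s\in[0,1]$. Hence $\Lambda_0=\min\{1,\ \sqrt k/\kappa+\sigma\}$.
\end{example}

\section{Approximation of $L_1$ over $L_2$ minimization}\label{approx}

The formula in Theorem \ref{value} involves the unknown signal, and only part of that signal can be located efficiently. We show that optimizing over this part loses at most a factor $c_*$.

\subsection{The algorithm}

The algorithm has one parameter $\eta\in(0,1)$. Put $q=\lceil\eta^{-2}\rceil$.

\begin{enumerate}
\item \emph{Selection.} Set $U_0=\{1\}$. For $p=0,\dots,q-1$, let $r_p$ be the least-squares residual of $b$ on the columns in $U_p$, and set
\[
U_{p+1}=U_p\cup\{i:|\ip{a_i}{r_p}|>\tau(\|r_p\|+\eta\|b\|)\}.
\]
\item \emph{Directions.} Let $V$ consist of $v(U_q,\rho)$ and $v([n],\rho)$ for all integer powers $\rho$ of $1+\eta$ in $[1,2\kappa]$.
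\item \emph{Angles.} For (\ref{con}), let $\Omega=\{0\}$. For (\ref{uncon}), let $\Omega$ consist of the angles with $\sin^2\omega=(1+\eta)^{-j}$, $j=0,1,\dots$, up to and including the first with $\sin^2\omega\le\eta\gamma/\|b\|^2$.
\item \emph{Completion.} Find a feasible point $\hat x$ of (\ref{con}). For each $v\in V$ and $\omega\in\Omega$, solve the convex program $L(v,\omega)$ in (\ref{prog}), and apply Lemma \ref{cone}(i) with $M=n$ to its solution, if there is one. Return the best point obtained.
\end{enumerate}

For fixed $\eta$, the running time is polynomial in $n$ and, for (\ref{uncon}), in $\log(2+\|b\|^2/\gamma)$. For (\ref{con}), the algorithm solves $O(\log m)$ linear programs.

\subsection{Analysis of the selection step}

We first show that few indices outside $S$ are selected.

\begin{lemma}\label{adm}
The sets $U_0,\dots,U_q$ are admissible.
\end{lemma}

\begin{proof}
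The set $U_0$ is admissible because $\kappa\to\infty$. Suppose that $U=U_p$ is admissible. Write $r=r_p=\bar A(\bar u-x)$ with $x=x_U$. Since $\|r\|\le\|b\|$, Lemma \ref{iso} gives $\|\bar u-x\|\le1+o(1)$.

Fix $\epsilon>0$, and put $\delta=\eta\epsilon/3$ and $j=\lceil\epsilon\kappa^2\rceil$. Consider a deterministic set $J$ with $|J|\le\delta\kappa^2$ and a vector $f\in\R^n$ with $j$ nonzero entries, each equal to $\pm1/\sqrt j$. Write $f=f'+f''$ with $f'\in F_J$ and $f''\perp F_J$. The Gaussian vector $\bar Af''$ is independent of the subspace $\bar AF_J$. Its projection on that subspace therefore has norm at most $\sqrt{\dim F_J}+s$ with probability at least $1-e^{-s^2/2}$. Take $s^2=(\epsilon+2\delta)m$. By (\ref{count}), w.h.p. this norm is at most
\[
\sqrt{(\epsilon+3\delta)m}\le(1+\eta/2)\sqrt{\epsilon m}
\]
for all pairs $(J,f)$ at once. W.h.p. these pairs include those with $J=U\setminus S$.

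Suppose that $U_{p+1}\setminus(S\cup U)$ has at least $j$ elements. Let $f$ be supported on $j$ of them, with the signs of $\ip{a_i}r$. The selection rule gives
\[
\ip{Af}r>\sqrt{\epsilon m}\,(\|r\|+\eta\|b\|).
\]
On the other hand, $\ip{f'}{\bar u-x}=\ip fu=o(1)$, because $f$ vanishes on $S\cup U$. So $\ip{\bar Af'}r=o(m)$ by Lemma \ref{iso}. Since $r\in\bar AF_J$,
\[
\ip{Af}r\le o(m)+(1+\eta/2)\sqrt{\epsilon m}\,\|r\| .
\]
As $\|r\|\le\|b\|=(1+o(1))\sqrt m$, the two bounds are w.h.p. incompatible. Thus w.h.p. fewer than $j$ indices outside $S$ are added, and $\epsilon$ is arbitrary.
\end{proof}

Next we show that the unselected part of the signal is spread out.

\begin{lemma}\label{spread}
W.h.p. there is $H\subset U_q$ such that, with $t=\sqrt{1-\|u_H\|^2}$,
\begin{equation}\label{tail}
|\ip zu|\le t\|z\|_1/\kappa+3\eta\quad\text{for all $z\in\R^n$ with } z_H=0,\ \|z\|\le1,\ \|z\|_1\le\kappa .
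\end{equation}
\end{lemma}

\begin{proof}
The $q$ sets $U_{p+1}\setminus U_p$ are disjoint, so $\|u_{U_{p+1}\setminus U_p}\|\le\eta$ for some $p$. Take $H=U_p$, and write $r_p=\bar A(\bar u-x)$ with $x=x_H$. By Lemmas \ref{iso} and \ref{adm},
\[
\|r_p\|\le\|\bar A(\bar u-u_H)\|=(t+o(1))\sqrt m .
\]
The entries of $z$ in $U_{p+1}\setminus U_p$ contribute at most $\eta$ to $|\ip zu|$. Those outside $S\cup U_{p+1}$ contribute $o(1)$ by (\ref{offS}). Let $z'$ be the remaining part, which is supported on $S\setminus U_{p+1}$. Lemma \ref{iso} and the selection rule give
\[
|\ip{z'}u|=|\ip{z'}{\bar u-x}|=\frac{|\ip{Az'}{r_p}|}{m}+o(1)\le(t+\eta)\frac{\|z\|_1}{\kappa}+o(1).
\]
Adding the three contributions proves (\ref{tail}).
\end{proof}

\subsection{The approximation factor}

The constant $c_*$ comes from the following deterministic inequality.

\begin{lemma}\label{key}
If $H$ satisfies (\ref{tail}), then for every $\omega$,
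\[
\min\{\Psi_\omega(y):y\in\X,\ y=y_H,\ \|y\|\le1\}\le c_*\big(\Lambda_\omega+2\sqrt{3\eta}\big).
\]
\end{lemma}

\begin{proof}
Let $v$ attain $\Lambda_\omega$, so that $\|v\|_1\le\kappa$, and put $z=v-v_H$. Define $\psi\in[0,\pi/2]$ by
\[
\sin\psi=\min\{\|z\|,\ \|z\|_1/\kappa\}.
\]
By (\ref{tail}) and the Cauchy--Schwarz inequality, $|\ip zu|\le t\sin\psi+3\eta$. Since $\|v_H\|\le\cos\psi$, we can write $v_H=y\cos\psi$ with $y\in\X$, $y=y_H$ and $\|y\|\le1$. From $\cos\varphi(y)\le\|u_H\|$ we get $t\le\sin\varphi(y)$. Therefore
\[
|\ip vu|\le\cos\psi\cos\varphi(y)+\sin\psi\sin\varphi(y)+3\eta=\cos(\varphi(y)-\psi)+3\eta .
\]
By (\ref{holder}), $\varphi(v)\ge\varphi(y)-\psi-2\sqrt{3\eta}$.

Put $a=\|y\|_1/\kappa$ and $\theta=(\varphi(y)-\omega)_+$. We have shown that
\[
\Lambda_\omega+2\sqrt{3\eta}\ \ge\ f(\psi):=a\cos\psi+\sin\psi+\sin\big((\theta-\psi)_+\big).
\]
Testing the vectors $0$ and $y$ shows that the minimum in the lemma is at most $\mu:=\min\{1,a+\sin\theta\}$. It remains to prove that $f\ge\mu/c_*$ on $[0,\pi/2]$.

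The function $f$ is concave on $[0,\theta]$ and on $[\theta,\pi/2]$, so it suffices to check three points. We have $f(0)=a+\sin\theta\ge\mu$ and $f(\pi/2)=1\ge\mu$. Finally, since $a\ge\mu-\sin\theta$ and $\mu\le1$,
\[
f(\theta)\ge\mu\cos\theta+\sin\theta\,(1-\cos\theta)\ge\mu\,(\cos\theta+\sin\theta-\sin\theta\cos\theta).
\]
With $s=\cos\theta+\sin\theta\in[1,\sqrt2]$, the last bracket equals $s-(s^2-1)/2$. This is at least $\sqrt2-1/2=1/c_*$.
\end{proof}

\begin{theorem}\label{alg}
For every $\varepsilon>0$ there is $\eta>0$ such that the algorithm achieves the factor $c_*+\varepsilon$ on Gaussian instances satisfying (\ref{regime}). This holds for $\X=\R^n$ and $\X=\R^n_+$, for the model (\ref{con}), and for the model (\ref{uncon}) with any $\gamma>0$.
\end{theorem}

\begin{proof}
Let $\eta=\beta^{12}$ with $\beta>0$ small. Constants in $O(\cdot)$ are absolute. We claim that w.h.p., for every $\omega$, there are $v\in V$ and $\omega'\in[0,\pi/2]$ with
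\begin{equation}\label{claim}
L(v,\omega')\le(c_*+O(\beta))\,\alpha(\omega),\qquad \sin^2\omega'\le(1+16\beta)\sin^2\omega .
\end{equation}

\emph{Case (a): $\alpha(\omega)\ge\beta^3\kappa$.} Take $H$ from Lemma \ref{spread}, and let $y$ attain the minimum in Lemma \ref{key}. Then $\|y\|_1\le\kappa$, so some $\rho$ used by the algorithm satisfies $\|y\|_1\le\rho\le\|y\|_1+\eta\kappa+1$. Lemmas \ref{upper} and \ref{adm} and Theorem \ref{value} give
\[
L(v(U_q,\rho),\omega)\le\kappa\Psi_\omega(y)+\eta\kappa+o(\kappa)
\le c_*\alpha(\omega)+5\sqrt\eta\,\kappa\le(c_*+5\beta^3)\alpha(\omega).
\]
So (\ref{claim}) holds with $\omega'=\omega$.

\emph{Case (b): $\alpha(\omega)<\beta^3\kappa$.} Let $x$ be a unit vector attaining $\alpha(\omega)$. Take $v=v([n],\rho)\in V$ with $\alpha(\omega)\le\rho\le(1+\eta)\alpha(\omega)$. By (\ref{rip}) with $a=2\beta^3$, both $\|Av\|/\sqrt m$ and $\|Ax\|/\sqrt m$ are within $4\beta^3$ of $1$. Also $\ip{Av}b\ge\ip{Ax}b$. The angle $\theta$ between $Av$ and $b$ therefore satisfies
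\[
\cos\theta\ge(1-8\beta^3)\cos\omega,\qquad\text{and hence}\qquad\sin^2\theta\le\sin^2\omega+16\beta^3 .
\]
If $\sin\omega\ge\beta$, then (\ref{claim}) holds with $\omega'=\theta$, because $v\in C_\theta$ gives $L(v,\theta)\le\rho$.

If $\sin\omega<\beta$, both angles are $O(\beta)$, so $\|A(v-x)\|=O(\beta)\sqrt m$. Moreover $\|v-x\|_1\le3\beta^3\kappa$. Either $\|v-x\|\le12\beta^3$, or (\ref{rip}) with $a=1/4$ applies to $v-x$. In both cases $\|v-x\|=O(\beta)$. Hence
\[
L(v,\omega)\le\|x\|_1/\ip vx\le(1+O(\beta))\alpha(\omega),
\]
and (\ref{claim}) holds with $\omega'=\omega$.

For (\ref{con}), apply (\ref{claim}) with $\omega=0$, which forces $\omega'=0$. By Lemma \ref{cone}, the output is feasible and has ratio at most $(c_*+O(\beta))\mathrm{OPT}_c$.

For (\ref{uncon}), round $\omega'$ up to $\omega''\in\Omega$. This does not increase $L$, and
\[
\|b\|^2\sin^2\omega''\le(1+\eta)\|b\|^2\sin^2\omega'+\eta\gamma .
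\]
Since $\alpha(\omega)\ge1$, Lemma \ref{cone}(i) shows that the output has objective value at most
\[
(c_*+O(\beta))\big(\gamma\alpha(\omega)+\tfrac12\|b\|^2\sin^2\omega\big)
\]
for every $\omega$. By Lemma \ref{cone}(ii), that value is at most $(c_*+O(\beta))\mathrm{OPT}_u$. Choosing $\beta$ small completes the proof.
\end{proof}

\begin{remark}
Case (b) uses only (\ref{rip}) and loses only a factor $1+O(\beta)$. The loss $c_*$ can thus arise only when the optimal ratio has order $\kappa$.
\end{remark}

\section{Hardness of improving the factor}\label{hardness}

\subsection{The sparse regression problem}

Fix $R>0$, $\nu\in(0,1)$ and $\vartheta\in(0,1/2)$. For $N\to\infty$, put $k=\lfloor N^\vartheta\rfloor$ and $m=\lfloor Rk\log(N/k)\rfloor$. One observes an $m\times N$ standard Gaussian matrix $X$ and a vector $y$, and must decide between
\[
\mathbb P_0:\ y=\xi,\qquad\qquad
\mathbb P_1:\ y=\sqrt{(1-\nu^2)/k}\;X\mathbf 1_K+\nu\xi .
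\]
Here $\xi$ is standard Gaussian, $K$ is a uniformly random $k$-subset of $[N]$, and $X,\xi,K$ are independent.

\begin{conjecture}\label{slr}
For every $R\in(0,2)$ and $\nu\in(0,1)$ there is $\vartheta\in(0,1/2)$ for which no randomized polynomial-time test has error probability tending to zero under both $\mathbb P_0$ and $\mathbb P_1$.
\end{conjecture}

This is a weak form of the prediction in \cite{BEH}. Say that a polynomial \emph{weakly separates} two distributions if its two means differ by at least a constant multiple of its larger standard deviation. Theorem 3.10(a) of \cite{BEH} shows that, if
\begin{equation}\label{ld}
\vartheta<1/4\quad\text{and}\quad R<2\,\frac{1-\sqrt\vartheta}{1+\sqrt\vartheta},
\end{equation}
then no polynomial of degree $o(k)$ weakly separates $\mathbb P_0$ and $\mathbb P_1$, even when $\nu\to0$. The bound on $R$ tends to $2$ as $\vartheta\to0$. We keep $\nu$ fixed because lattice reduction solves the problem when the noise is extremely small \cite{GZL}.

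\subsection{Reduction to the constrained and unconstrained models}

The reduction realizes the case of equality in Lemma \ref{key}, namely $\theta=\pi/4$ and $a=1-1/\sqrt2$. It adds a known signal with the same energy as $y$.

\begin{theorem}\label{hard}
Assume Conjecture \ref{slr}. Let $\varepsilon>0$, and let $\X$ be $\R^n$ or $\R^n_+$. No randomized polynomial-time algorithm achieves the factor $c_*-\varepsilon$, in the sense of Definition \ref{inst}, for (\ref{con}) or for (\ref{uncon}) with $\gamma=1$. For $\X=\R^n$, this remains true if the algorithm is required to succeed only when $\sigma=0$.
\end{theorem}

\begin{proof}
Put
\[
\lambda=\frac1{\sqrt2}-\frac12+\frac1{\sqrt R}+\nu .
\]
As $R\to2$ and $\nu\to0$, we have $\lambda\to1/c_*$. Choose $R<2$, $\nu>0$ and $\lambda'$ with $(c_*-\varepsilon)\lambda<\lambda'<1$. Take $\vartheta$ from Conjecture \ref{slr}.

Set $n=3N$. Then (\ref{regime}) holds and $k/\kappa^2\to2/R$. Let $h=\lceil(1-1/\sqrt2)^2\kappa^2\rceil$. Given $(X,y)$, draw independent $m\times N$ standard Gaussian matrices $G$ and $G'$, and form
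\[
A=[G,\ X,\ G'],\qquad b=\frac{1}{\sqrt2}\Big(\frac{G\mathbf 1_{[h]}}{\sqrt h}+y\Big).
\]

Under $\mathbb P_0$, this is a Gaussian instance whose signal has $h$ equal positive entries, with $\sigma=1/\sqrt2$. Example \ref{flat} gives $\Lambda_0=1$, so $\mathrm{OPT}_c=(1+o(1))\kappa$ by Theorem \ref{value}. For (\ref{uncon}), any $\omega$ with $\frac12\|b\|^2\sin^2\omega\le\kappa$ is $o(1)$, and $\Lambda_\omega\ge\Lambda_0-\omega$. Lemma \ref{cone}(ii) and Theorem \ref{value} then give $\mathrm{OPT}_u\ge(1-o(1))\kappa$.

Under $\mathbb P_1$, conditionally on $K$, it is a Gaussian instance with
\[
u=\frac1{\sqrt2}\Big(\frac{\mathbf 1_{[h]}}{\sqrt h},\ \sqrt{\frac{1-\nu^2}{k}}\,\mathbf 1_K,\ 0\Big)\in\R^n_+,\qquad\sigma=\frac\nu{\sqrt2}.
\]
Testing $v=u$ gives
\[
\Lambda_0\le\frac{\sqrt h+\sqrt k}{\sqrt2\,\kappa}+\sqrt{1-(1-\nu^2/2)^2}\le\lambda+o(1).
\]
Hence $\mathrm{OPT}_u\le\mathrm{OPT}_c\le(\lambda+o(1))\kappa$.

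Suppose that an algorithm achieves the factor $c_*-\varepsilon$. Run it on $(A,b)$, and declare $\mathbb P_1$ exactly when it returns a feasible point of value at most $\lambda'\kappa$. Under $\mathbb P_1$ this happens w.h.p. Under $\mathbb P_0$, w.h.p. no such point exists. This test contradicts Conjecture \ref{slr}.

For the last assertion, let $z\sim\mathcal N(0,I_N/N)$ be independent of everything else. Given $G'$, the vector $G'z$ is Gaussian with covariance $\Sigma=G'G'^\top/N$. Since $\vartheta<1/2$,
\[
\mathbb E\|\Sigma-I_m\|_F^2=m(m+1)/N\to0 .
\]
By Pinsker's inequality, replacing $\xi$ with $G'z$ changes the law of $(A,b)$ under $\mathbb P_1$ by $o(1)$ in total variation. After this replacement $b=Ax_0$, where $x_0=u+(0,0,\sigma z)$ is independent of $A$. So an algorithm for noiseless instances still succeeds w.h.p. under $\mathbb P_1$. The argument under $\mathbb P_0$ did not use any guarantee on the algorithm.
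\end{proof}

\begin{remark}
For low-degree polynomials, the obstruction is unconditional. Choose $\vartheta$ so that (\ref{ld}) holds. The pair $(A,b)$ above is a linear function of a regression sample with vanishing noise and of auxiliary Gaussian variables. Averaging a polynomial in $(A,b)$ over the auxiliary variables preserves its two means and does not increase its degree or its variances. So no polynomial of degree $o(k)$ weakly separates our two distributions of instances, although their optimal values differ by a factor of at least $1/\lambda-o(1)$.
\end{remark}

\begin{remark}
The hard signal has two amplitude levels, and its dynamic range tends to $2+\sqrt2$ as $R\to2$ and $\nu\to0$. Both levels are needed. Without the known level, Example \ref{flat} gives $\Lambda_0=1$ under $\mathbb P_1$ for every $R<2$, so there would be no gap.
\end{remark}

\section{Discussion and conclusion}\label{concl}

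For Gaussian instances with $n/m\to\infty$ and $\log n=o(m)$, we have shown that $L_1/L_2$ minimization can be solved in polynomial time to within $9.4\%$ of the global optimum, for any signal independent of the matrix and any noise level. If Conjecture \ref{slr} holds, the constant $(2+4\sqrt2)/7$ cannot be improved. The loss comes from entries that are too small to be located efficiently but together lower the ratio.

The results have limits. Our error terms decay only as negative powers of $\log(n/m)$, so we make no claim about moderate dimensions. The hardness result is conditional, and it does not assert that $c_*$ is optimal at every growth rate of $n/m$ or for every $\gamma$. We also do not determine the best factor when $n/m$ stays bounded or when the signal depends on the matrix.

\end{document}
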